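# Non-backtracking Graph Neural Networks: Short Proofs by Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Park et al. (2024) support non-backtracking graph neural networks (NBA-GNNs) with a theorem on random walks: on a tree, a walk that backtracks only at leaves reaches any target at least as fast, on average, as a simple random walk. Their proof evaluates both access times through six lemmas and then subtracts. We give a short proof that evaluates neither. One identity at each edge and one at each node show that the first walk crosses *every edge* no more often in expectation. The theorem, its equality case, and the exact gap follow. We also give elementary proofs of their sensitivity comparison and their two results on stochastic block models, correcting the statements where necessary.

## 1 Introduction

A message in a graph neural network (GNN) can return along the edge it has just used. The NBA-GNN of Park et al. (2024) removes these returns. One reason to expect a benefit comes from Di Giovanni et al. (2023), who relate over-squashing between two nodes to the access time of a random walk between them.

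Park et al. prove that, on trees, avoiding backtracking never increases the access time. This is less obvious than it sounds. A walk that sets out in the wrong direction loses the option of turning around, so the gain holds only on average. Their proof handles the memory of the walk through return times and access times conditioned on the previous step.

**Contribution.** We replace these quantities by the expected number of crossings of each directed edge. The two walks then satisfy the same recursion, apart from one term with an evident sign.

Park et al. state four propositions of their own in the main text and designate none as the main theorem. Our principal target is the access time result, which has the longest proof. So that nothing depends on this choice, we prove the other three as well. For those we use known ideas, credited below.

Our results are the following:

- We prove the access time theorem from the definitions, in a stronger edge-by-edge form.
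- We prove the sensitivity comparison from a single matrix entry and correct its constants.
- We prove the two stochastic block model (SBM) results without spectral theory. The recovery statement is false as printed, and we add the hypothesis that it needs.

## 2 Related works

**Access Times of Random Walks.** Counting edge crossings is classical for simple random walks (Doyle & Snell, 1984; Tetali, 1991), and their access times on trees are well known (Aldous & Fill, 2002, Section 5.3). Equations (1) and (2) below belong to that theory. Our addition is Equation (3) and the comparison it gives.

**Non-backtracking Walks.** The begrudgingly backtracking walk is due to Rappaport et al. (2017). Fasino et al. (2023) give linear systems for hitting times of walks with one step of memory, and a return time formula. Breen et al. (2023) and Li et al. (2026) study averaged hitting times through Kemeny's constant. For the comparison on trees, the only earlier proof we know is that of Park et al. We compare the two proofs in Appendix A.

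**Sensitivity of GNNs.** Topping et al. (2022) bound the Jacobian of a GNN by a power of the normalized adjacency matrix. Park et al. give a non-backtracking counterpart and compare the bounds path by path, as we do. Mathys et al. (2026) compare a related quantity, relative influence.

**Expressivity and the SBM.** Park et al. rely on the spectral theorems of Bordenave et al. (2015) and Stephan & Massoulié (2022). For graph classification, we instead use the test of Mossel et al. (2015), which counts short cycles through closed non-backtracking walks. For node classification, we use the cut norm estimate of Guédon & Vershynin (2016), together with the fact that node identifiers let a deep network learn its connected component (Loukas, 2020; Vignac et al., 2020). We reprove what we need from these works.

## 3 Access Time on Trees

### 3.1 Motivation from Edge Crossings

All graphs $\mathcal G=(\mathcal V,\mathcal E)$ are finite, simple, and undirected. A node $v$ has neighbor set $\mathcal N(v)$ and degree $d_v$.

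The *simple random walk* (SRW) moves to a uniformly chosen neighbor. The *begrudgingly backtracking random walk* (BBRW) takes its first step in the same way. Afterwards it chooses uniformly among the neighbors other than the one it came from, except at a leaf, where it turns back.

Start the SRW at $i$ and stop it when it first reaches $j$. The *access time* $\mathtt t(i,j)$ is its expected number of steps. Let $f(u\to v)$ be its expected number of steps from $u$ to $v$. Define $\tilde{\mathtt t}$ and $\tilde f$ in the same way for the BBRW. An access time is the sum of the crossing counts over all directed edges, so it suffices to compare the counts.

**Proposition 1** (cf. Park et al., Proposition 1). *Let $i\ne j$ be nodes of a tree. Then $\tilde f\le f$ on every directed edge, and hence*
$$\tilde{\mathtt t}(i,j)\le \mathtt t(i,j).$$
*The access times are equal if and only if $i$ is a leaf adjacent to $j$, that is, if and only if the stopped walk always has length 1.*

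For $i=j$, both access times are zero. The "walk length" in the original equality clause must be read as above, rather than as the distance from $i$ to $j$. For example, on the path $k-i-j$ we have $\mathtt t(i,j)=3$ and $\tilde{\mathtt t}(i,j)=2$.

### 3.2 Method Description

Root the tree at $j$, and consider a node $v\ne j$ with parent $p$ and a child $w$. The SRW leaves $v$ for $p$ and for $w$ equally often on average. For the BBRW, an arrival from $w$ favors $p$, an arrival from $p$ favors $w$, and every other visit is neutral.

Since the walk ends at the root, each edge is crossed upward at least as often as downward. This tips the balance toward $p$, and the resulting saving passes to every edge further down. Appendix B turns this description into a complete proof.

## 4 Theoretical Analysis of NBA-GNNs

We now treat the remaining three results. An NBA-GNN keeps a message on each directed edge, initialized from the features $x_u,x_v$ of its endpoints and updated by
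$$h^{(t+1)}_{u\to v}=\phi^{(t)}\Big(h^{(t)}_{u\to v},\ \big\{\psi^{(t)}(h^{(t)}_{w\to u},h^{(t)}_{u\to v}):w\in\mathcal N(u)\setminus\{v\}\big\}\Big).$$
A node prediction is a function of the pooled incoming and pooled outgoing messages at that node. A graph prediction pools all messages.

### 4.1 Sensitivity Analysis

Let $A$ and $D$ be the adjacency and degree matrices. The non-backtracking matrix $B$ is indexed by directed edges. It has $B_{(u\to v),(v\to w)}=1$ for $w\ne u$, and zeros elsewhere. Let $D_{out}$ and $D_{in}$ be the diagonal matrices of its row and column sums. Following Park et al., set
$$\widehat A=(D+I)^{-1/2}(A+I)(D+I)^{-1/2},\qquad \widehat B=(D_{out}+I)^{-1/2}(B+I)(D_{in}+I)^{-1/2}.$$
Their symmetrized incidence matrix has $\tilde C_{e,v}=2$ if $v$ is an endpoint of $e$, and $0$ otherwise. The two quantities below are the graph-dependent factors in the sensitivity bounds of a conventional GNN and an NBA-GNN.

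**Proposition 2** (cf. Park et al., Proposition 3). *If $i$ and $j$ are at distance $T\ge1$, then*
$$(\widehat A^T)_{j,i}\le(\tilde C^\top\widehat B^{T-1}\tilde C)_{j,i}.$$
*If the graph is $d$-regular, $T\ge2$, and $g$ shortest paths join $i$ and $j$, then the two sides equal $g(d+1)^{-T}$ and $4d\cdot g\,d^{-T}$.*

The proof is in Appendix C. The rates $(d+1)^{-T}$ and $d^{-T}$ stated by Park et al. thus hold per shortest path. The common factor $g$ cannot be dropped, since it reaches $\binom{T}{\lfloor T/2\rfloor}$ on a large square torus.

### 4.2 Expressive Power on SBMs

In the SBM, the nodes $1,\dots,n$ have independent uniform labels $y_v\in\{\pm1\}$. Given the labels, edges appear independently, with probability $a/n$ within a class and $b/n$ across classes. The node features $x_v$ are one-hot identifiers, which carry no information about the labels. The networks below depend only on $n$ and the model parameters.

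**Proposition 3** (cf. Park et al., Proposition 4). *If $(a-b)^2/(a+b)\to\infty$, then there is an NBA-GNN that, with probability tending to one, labels all but $o(n)$ nodes correctly up to a global sign.*

The original statement assumes only that $a+b$ is $\omega(1)$ and $n^{o(1)}$. It fails for $a=b$, where the graph is independent of the labels. Our hypothesis is necessary for any algorithm (see Abbe, 2018), and we do not need $a+b=n^{o(1)}$. Some errors are unavoidable when $a+b=o(\log n)$, because many nodes are isolated.

**Proposition 4** (cf. Park et al., Proposition 5). *Let $a,b,c>1$ be constants with $(a-b)^2>2(a+b)$. There is an NBA-GNN that distinguishes the SBM from the Erdős–Rényi graph $G(n,c/n)$ with probability tending to one.*

The proofs are in Appendix D. Like the originals, these are existence statements with no restriction on depth or width. The original argument also chooses its input vectors freely and ends with a universal approximator. Our readout for Proposition 3 performs an exhaustive search. We claim neither efficiency nor an advantage over conventional GNNs with the same features.

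## 5 Conclusion

On a tree, the advantage of avoiding backtracking comes from one local identity for edge crossings, and it holds on every edge separately. The other guarantees of Park et al. also have elementary proofs, by counting shortest paths, edges across cuts, and short cycles.

## Appendix A. Comparison with Related Works

**Access time.** Park et al. use two decompositions along the path, two formulas for adjacent nodes, a conditioned access time identity, and a return time formula proved by induction. They also cite a return time formula for the SRW. From these they assemble two closed forms and subtract. Appendix B uses none of these steps and no outside result beyond linearity of expectation.

**Sensitivity.** The original proof is already short, and we keep its idea. Its expansion of the non-backtracking side has an endpoint factor $(d_id_j)^{-1/2}$, where the definitions give $4$ for $T\ge2$.

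**SBMs.** The original proofs combine two spectral theorems with a convergence analysis of orthogonal iteration. That analysis assumes an orthonormal eigenbasis for $B$, which in general does not exist. Appendix D needs only the inequalities of Bernstein and Chebyshev.

## Appendix B. Proofs for Section 3

### B.1 Preliminaries

Root the tree at $j$. Let $\chi(v)=1$ if $v$ lies on the path from $i$ to $j$, endpoints included, and $\chi(v)=0$ otherwise.

Whatever its past, either walk can reach $j$ within $2|\mathcal V|$ steps, by descending to a leaf if necessary and then climbing. Each such step has probability at least $1/|\mathcal V|$. The stopping time therefore has a geometric tail, and all expectations below are finite.

### B.2 Proof of Proposition 1

*Step 1: each edge.* Let $v\ne j$ have parent $p$. Crossings of $\{v,p\}$ alternate in direction. The walk ends on the side of $p$, and it starts on the side of $v$ exactly when $\chi(v)=1$. Hence
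$$f(v\to p)-f(p\to v)=\chi(v)=\tilde f(v\to p)-\tilde f(p\to v).\tag{1}$$

*Step 2: each node.* Suppose that $v$ also has a child $w$. At each visit to $v$, the SRW is as likely to move to $w$ as to $p$, so
$$f(v\to w)=f(v\to p).\tag{2}$$
The BBRW also treats $w$ and $p$ alike, including at time $0$, unless it has just come from one of them. In that case it cannot return, and it moves to the other with probability $1/(d_v-1)$. Summing over the visits to $v$ gives
$$(d_v-1)\big[\tilde f(v\to p)-\tilde f(v\to w)\big]=\tilde f(w\to v)-\tilde f(p\to v).$$
By (1), the right side equals $\tilde f(v\to w)+\chi(w)-\tilde f(v\to p)+\chi(v)$. Therefore
$$\tilde f(v\to w)=\tilde f(v\to p)-\frac{\chi(v)+\chi(w)}{d_v}.\tag{3}$$

*Step 3: comparison.* By (1), the saving $\Delta=f-\tilde f$ is the same in both directions of an edge. It vanishes on the edges at $j$, since neither walk takes a step from $j$. Subtracting (3) from (2) gives
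$$\Delta\{v,w\}=\Delta\{v,p\}+\frac{\chi(v)+\chi(w)}{d_v}.\tag{4}$$
Thus $\Delta$ starts at zero and never decreases as we move away from the root. So $\Delta\ge0$, and
$$\mathtt t(i,j)-\tilde{\mathtt t}(i,j)=2\sum_{e\in\mathcal E}\Delta(e)\ge0.$$

Equality holds exactly when every increment in (4) is zero. This means that no node $v\ne j$ on the path has a child, which means that $i$ is a leaf adjacent to $j$. ∎

**Remark (the exact gap).** Write the path as $i=v_0,\dots,v_N=j$. Let $s_\ell$ be the number of nodes in the subtree rooted at $v_\ell$, with $s_{-1}=0$. The increment in (4) is inherited by one edge for each node in the subtree rooted at $w$. Summing the increments recovers the formula with which the original proof ends:
$$\mathtt t(i,j)-\tilde{\mathtt t}(i,j)=2\sum_{\ell=0}^{N-1}\frac{s_\ell-1+s_{\ell-1}}{d_{v_\ell}}.$$

## Appendix C. Proofs for Section 4.1

*Proof of Proposition 2.* Row $u\to v$ and column $v\to w$ of $B$ both sum to $d_v-1$. Hence $\widehat B_{(u\to v),(v\to w)}=1/d_v$ for $w\ne u$.

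Since the distance is $T$, only shortest paths contribute to $(\widehat A^T)_{j,i}$. Each contributes at most $\prod_v(d_v+1)^{-1}$, with the product over its interior nodes. A shortest path does not backtrack, so it also contributes $4\prod_v d_v^{-1}$ to the right side. All other terms there are nonnegative, which proves the inequality.

For $T\ge2$ there are no other terms. Indeed, after consecutive repetitions are deleted, a nonzero term is a walk of at most $T$ edges whose first edge contains $j$ and whose last edge contains $i$. Such a walk must be a shortest path from $j$ to $i$, with nothing deleted. In a $d$-regular graph, each of these $g$ paths contributes $(d+1)^{-T}$ on the left and $4d^{-(T-1)}$ on the right. ∎

## Appendix D. Proofs for Section 4.2

### D.1 Preliminaries

Put $\lambda=(a+b)/2$ and $\mu=(a-b)/2$. Given the labels, the edge $\{u,v\}$ has probability $(\lambda+\mu y_uy_v)/n$.

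Both networks use linear layers. A message is a pair $(q_e,m_e^{(t)})$. The first part $q_{u\to v}=x_u\otimes x_v$ stays fixed. The second starts at $m_e^{(0)}=q_e$ and is updated by
$$m^{(t+1)}_{u\to v}=\theta\, m^{(t)}_{u\to v}+\sum_{w\in\mathcal N(u)\setminus\{v\}}m^{(t)}_{w\to u},\qquad\theta\in\{0,1\}.$$
The $q_e$ are distinct standard basis vectors, and
$$m_e^{(t)}=\sum_{e'}\big((\theta I+B)^t\big)_{e',e}\,q_{e'}.\tag{5}$$

### D.2 Proof of Proposition 3

The hypothesis says that $\sqrt\lambda/|\mu|\to0$. Since $|\mu|\le\lambda$, it follows that $\lambda\to\infty$.

*Step 1: the network.* Take $\theta=1$ and $n$ layers, and sum the messages entering $v$. If $v$ is not isolated, the first part identifies $v$. By (5), the support of the second part lists exactly the edges of its component. Indeed, any such edge, oriented toward an endpoint nearest to $v$, continues to $v$ along a shortest path without backtracking.

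Let $K$ be the component of node $1$. Among the vectors $z\in\{\pm1\}^n$ equal to $-1$ outside $K$, let $\hat y$ be the lexicographically first maximizer of
$$Q(z)=\operatorname{sign}(\mu)\,z^\top\Big(A-\frac\lambda n\mathbf 1\mathbf 1^\top\Big)z.$$
Edges outside $K$ add only a constant, so $\hat y$ is determined by the edges of $K$. Node $v$ outputs $\hat y_v$ if node $1$ occurs in its edge list, and $-1$ otherwise. The output is thus $\hat y$ whenever $|K|>1$. For each $n$ this readout has finitely many inputs, so a multilayer perceptron can represent it.

*Step 2: concentration.* Condition on $y$, and let $M=(\lambda\mathbf 1\mathbf 1^\top+\mu yy^\top)/n$. Bernstein's inequality states that independent centered variables $\xi_k$ with $|\xi_k|\le L$ and total variance at most $V$ satisfy
$$\Pr\Big(\Big|\sum_k\xi_k\Big|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2V+2Lt/3}\Big).$$
For $z,z'\in\{-1,0,1\}^n$, the off-diagonal part of $z^\top(A-M)z'$ is such a sum over unordered pairs, with $L=2$ and $V=4\lambda n$. For $t=6n\sqrt\lambda$ and $\lambda\ge1$, the bound is at most $2e^{-9n/4}$. The diagonal part has absolute value at most $n$. There are $9^n$ pairs $(z,z')$ and $\log 9<9/4$, so with probability $1-o(1)$,
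$$|z^\top(A-M)z'|\le7n\sqrt\lambda\qquad\text{for all }z,z'\in\{-1,0,1\}^n.\tag{6}$$
Also with probability $1-o(1)$, both classes have at least $0.45n$ nodes. We work on these two events.

*Step 3: nodes outside $K$.* Put $\varepsilon=4/\sqrt\lambda$. Let $S$ be a union of components, and let $r(S)$ be the smaller of the two class sizes outside $S$. Then $\mathbf 1_S^\top A\mathbf 1_{S^c}=0$, while $\mathbf 1_S^\top M\mathbf 1_{S^c}\ge2\lambda|S|\,r(S)/n$. So (6) gives
$$|S|\,r(S)\le\varepsilon n^2.\tag{7}$$

If $|S|\le n/4$, then $r(S)\ge n/5$, and hence $|S|\le5\varepsilon n<n/8$ for large $n$. Adding the components of size at most $n/8$ one at a time, we see that together they contain at most $5\varepsilon n$ nodes. By symmetry of the nodes, $\Pr(|K|\le n/8)\le5\varepsilon+o(1)$. Thus, with probability $1-o(1)$, we have $|K|>n/8$, and (7) gives $r(K)\le8\varepsilon n$.

*Step 4: accuracy.* One of $\pm y$ equals $-1$ at all but $r(K)$ nodes outside $K$. Changing those entries gives an admissible vector $z^*$ with $|\langle z^*,y\rangle|\ge(1-16\varepsilon)n$. By (6), $Q(z)$ is within $7n\sqrt\lambda$ of $|\mu|\langle z,y\rangle^2/n$ for every sign vector $z$. Since $Q(\hat y)\ge Q(z^*)$,
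$$\frac{\langle\hat y,y\rangle^2}{n^2}\ge(1-16\varepsilon)^2-\frac{14\sqrt\lambda}{|\mu|}=1-o(1).$$
Hence $\hat y$ agrees with $y$ or with $-y$ at all but $o(n)$ nodes. ∎

### D.3 Proof of Proposition 4

We follow the cycle count of Mossel et al. (2015). Fix an odd prime $k$, and let $Z$ be the number of $k$-cycles. In either model, every edge has probability $O(1/n)$ given the labels. The expected number of subgraphs with at most $2k$ nodes and more edges than nodes is therefore $O_k(1/n)$. Call these subgraphs *exceptional*.

*Step 1: the network.* Take $\theta=0$ and $k$ layers. By (5), pooling gives $\sum_e\langle q_e,m_e^{(k)}\rangle=\operatorname{tr}B^k$. Each closed walk counted by this trace covers a connected subgraph of minimum degree at least two. If there is no exceptional subgraph, it covers a cycle whose length divides $k$, and hence equals $k$. So $\operatorname{tr}B^k=2kZ$ with probability $1-o(1)$.

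*Step 2: two moments.* In the SBM, a given $k$-cycle is present with probability
$$n^{-k}\,\mathbb E\prod_{\{u,v\}}(\lambda+\mu y_uy_v)=n^{-k}(\lambda^k+\mu^k),$$
where the product runs over its edges. In the expansion, only the empty and the full edge set use every label an even number of times. Thus $\mathbb E[2kZ]$ tends to $\lambda^k+\mu^k$ in the SBM, and likewise to $c^k$ in $G(n,c/n)$.

Node-disjoint cycles appear independently, and two distinct cycles sharing a node form an exceptional subgraph. Hence $\operatorname{Var}Z\le\mathbb EZ+o(1)$. With $\nu=\max(\lambda,c)$, this gives $\operatorname{Var}(2kZ)\le4k\nu^k+o(1)$ in both models.

*Step 3: the test.* Choose the model whose limiting mean is nearer to $\operatorname{tr}B^k$. By Chebyshev's inequality, the error probability is at most
$$\frac{16k\nu^k}{(\lambda^k+\mu^k-c^k)^2}+o(1).$$
If $c=\lambda$, the fraction equals $16k(\lambda/\mu^2)^k$, and $\mu^2>\lambda$ by hypothesis. If $c\ne\lambda$, it is asymptotic to $16k\nu^{-k}$ as $k\to\infty$, because $|\mu|<\lambda$; here $\nu>1$. In both cases the fraction tends to zero with $k$. Letting the prime $k$ grow sufficiently slowly with $n$ completes the proof. ∎
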